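# Three-outcome softmin thermal measurements are PSPACE-complete at low constant temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wilde introduced softmin thermal measurements as a multi-outcome extension of Fermi–Dirac thermal measurements, and they asked how to implement them on a quantum computer. We show that three outcomes already make this intractable in the worst case. For sparse Hamiltonians of norm at most one, described by circuits, and every fixed rational temperature below an absolute constant, deciding whether an outcome has probability at least $1/2$ or at most $1/6$ is PSPACE-complete. With two outcomes, the same problem is in P. For every $\varepsilon>0$, there is a constant temperature at which implementing the three-outcome measurement to small constant error in dimension $d$ requires $\Omega(d^{1-\varepsilon})$ quantum queries to the sparse Hamiltonians. At inverse-polylogarithmic temperature the bound becomes $\Omega(d/\log^2 d)$, which is optimal up to the logarithms. PSPACE-completeness also holds for 5-local Hamiltonians at inverse-polynomial temperature. The proofs use reductions that preserve approximate optimality conditions in operator norm, with losses independent of the dimension.

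## I. Introduction

### A. Background

The softmin rule converts a list of energies into a probability distribution by exponentiating and normalizing. Liu and Wilde [1] recently found a quantum counterpart. Given finitely many $d\times d$ Hamiltonians $H_x$ and a temperature $T>0$, there is a unique Hermitian operator $A$ such that

$$M_x:=e^{-(H_x+A)/T}\quad\text{satisfies}\quad\sum_xM_x=I. \tag{1}$$

The resulting *softmin thermal measurement* minimizes the free energy $\sum_x\operatorname{Tr}[H_xM_x+TM_x\ln M_x]$. It also solves a relative-entropy version of the minimum change principle of [2], for the ensemble $\sigma_x\propto e^{-H_x/T}$ and the maximally mixed reference state [1, Corollary 4 and Theorem 6].

With two outcomes, $A$ can be eliminated, and one obtains the Fermi–Dirac thermal measurement $M_0=(I+e^{(H_0-H_1)/T})^{-1}$. Quantum algorithms for it appear in [3, 4], and the associated estimation problem is BQP-complete for 5-local Hamiltonians at inverse-polynomial temperature [4]. The conclusion of [1] identifies an implementation for more outcomes as a key missing step toward multiclass quantum learning. To our knowledge, the strongest hardness result in the literature for this task is the BQP-hardness of the binary case.

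Related lower bounds do not settle the question. Those for semidefinite programming [5] and matrix scaling [6] use commutative instances, whereas (1) is trivial to implement for diagonal Hamiltonians. PSPACE-hardness of spectral problems, as in [7], relies on exponentially small gaps, which a constant temperature does not resolve.

### B. Summary of contributions

We prove that the efficient two-outcome algorithms have no general extension to three outcomes.

Our first result (Theorem 1) is that the outcome probabilities of (1) are PSPACE-complete to estimate for succinctly described sparse Hamiltonians. The number of outcomes, the sparsity, the norms, the accuracy, and the sufficiently low temperature are all constants.

Our second result (Theorem 2) is unconditional. At low temperature, an implementation for arbitrary sparse Hamiltonians needs almost as many queries as it takes to read them completely. The exponent of $d$ in the lower bound tends to one as $T\to0$.

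Our third result (Theorem 3) gives PSPACE-completeness for 5-local Hamiltonians at inverse-polynomial temperature, the regime in which the binary problem is BQP-complete.

The proofs use only the symmetry of our instances and the two relations $H_x+A\ge0$ and $\|(H_x+A)M_x\|\le T/e$. We design Hamiltonians for which these relations force the measurement to evaluate a Boolean formula of exponential size. The main technical step (Lemma 8) compresses any number of matrix constraints into a problem with one variable and one quadratic term, and such a problem fits into three outcomes.

Several ingredients have precedents. Circuits were encoded in linear programs in [10] and in stationary points of quadratic programs in [11]. Restoring signals by redundancy goes back to von Neumann [12]. Lemma 5 adapts the construction of quantum expanders from Cayley graphs [13] and the idea of separated quantum expanders [14]. Lemma 7 resembles the perturbation gadgets of [15], and the use of cyclic symmetry is standard in state discrimination [16]. Our PSPACE upper bound follows the approach of [8]; see also [9].

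### C. Paper organization

Section II defines the computational problems and states the main theorems. Section III develops the reduction from Boolean formulas to measurements. Section IV concludes. The proofs are in the appendices.

## II. Complexity of softmin thermal measurements

### A. Setting

From now on $x\in\{0,1,2\}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We also write $|G|=(G^\dagger G)^{1/2}$, $\operatorname{Re}X=(X+X^\dagger)/2$, and $\operatorname{Im}X=(X-X^\dagger)/2i$.

An *$s$-sparse* Hamiltonian is specified by its row map, which sends a row index to the positions and values of at most $s$ entries, including all nonzero ones. In the *succinct model*, this map is given by a Boolean circuit, with values written in binary. In the *query model*, it is given by the usual quantum oracle.

An instance of the *softmin problem* consists of $H_0,H_1,H_2$ with $\|H_x\|\le1$, a temperature $T$, and a list of computational basis states. Let $\rho$ be the uniform mixture of the listed states. The task is to decide whether

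$$\operatorname{Tr}[M_0\rho]\ge\tfrac12\qquad\text{or}\qquad\operatorname{Tr}[M_0\rho]\le\tfrac16,$$

promised that one of these holds.

### B. Main results

**Theorem 1.** *There are absolute constants $s\in\mathbb N$ and $T_0>0$ such that, for every fixed rational $T\in(0,T_0]$, the softmin problem for $s$-sparse Hamiltonians in the succinct model is PSPACE-complete under polynomial-time many-one reductions.*

*Proof.* See Appendix H. ∎

**Theorem 2.** *There are absolute constants $s$ and $C$ with the following property. Let $K\ge1$ and $d\ge C$ be integers, and let $0<T\le(2K)^{-C}$. Suppose that a quantum algorithm implements (1) for all triples of $s$-sparse $d\times d$ Hamiltonians of norm at most one, with outcome probabilities correct to within $1/7$ on every computational basis state. Then it makes*

$$\Omega\big((d/\log^2d)^{K/(K+1)}\big)$$

*queries, with an absolute implied constant.*

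*Proof.* See Appendix H. ∎

A fixed $K\ge1/\varepsilon$ gives $\Omega(d^{1-\varepsilon})$ at constant temperature, and $K=\lceil\log_2d\rceil$ gives $\Omega(d/\log^2d)$. Conversely, $3d$ queries determine the Hamiltonians.

**Theorem 3.** *The softmin problem is PSPACE-complete for 5-local qubit Hamiltonians, with $1/T$ given in unary and $\rho$ a single computational basis state.*

*Proof.* See Appendix H. ∎

### C. Comparison with Fermi–Dirac and pretty good measurements

Fix $s$, $T$, and the error. The Fermi–Dirac operator can then be approximated in norm by a polynomial of constant degree in $H_0-H_1$. Similarly, the pretty good measurement

$$\Sigma^{-1/2}e^{-H_x/T}\Sigma^{-1/2},\qquad\Sigma:=\sum_xe^{-H_x/T},$$

can be approximated by noncommutative polynomials of constant degree, because the spectrum of $\Sigma$ lies in $[3e^{-1/T},3e^{1/T}]$. For both measurements, the analogue of the problem in Theorem 1 is therefore in P. Both can also be implemented with $O(1)$ queries by singular value transformation [17].

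In [1], the pretty good and softmin measurements arise from the same principle and differ only in the reference state. For three outcomes, this choice thus moves the problem from P to PSPACE-completeness.

## III. From Boolean formulas to measurements

We pass through three kinds of convex programs, each with a notion of approximate stationarity.

### A. Scalar programs

Let $q$ be a quadratic function on a product of intervals. A point is *$\delta$-stationary* if

$$(\xi-\xi')\,\partial_\xi q\le\delta \tag{2}$$

for every coordinate $\xi$ of the point and every $\xi'$ in the corresponding interval. This condition is invariant under affine rescaling of the coordinates. On $[-1,1]$, it reads $\xi\,\partial_\xi q+|\partial_\xi q|\le\delta$.

Fix gates $g_1,\dots,g_n:\{\pm1\}^2\to\{\pm1\}$ and a function $h:\{0,1\}^n\to\mathbb R$ with $|h|\ge1$. They define a formula on the complete binary tree of depth $n$. Its leaves carry the signs of $h$, and level $k$, counted from the leaves, applies $g_k$.

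Fix $K\ge1$. After each of the levels $K,2K,\dots$ smaller than $n$, insert a level of *repeaters*. A repeater is fed by two disjoint copies of the subtree below it and outputs their common value. The result is a complete binary tree of depth $n'\le n+n/K$.

Set $w_0:=8K+6$. Give each gate a set $\mathcal A$ of admissible inputs, an input weight $u$, and an output weight $w$:

- In the $k$th level after the leaves or after a repeater level, where $1\le k\le K$, take $\mathcal A=\{\pm1\}^2$, $w=w_0-4k$, and $u=w+2$.
- For a repeater, take $\mathcal A=\{(1,1),(-1,-1)\}$, $w=w_0$, and $u=4K+4$.

Leaves have output weight $w_0$. These choices have two properties:

1. A wire produced with weight $w$ is read, if at all, with weight $w-2$.
2. Distinct $a,a'\in\mathcal A$ satisfy $u\operatorname{dist}(a,a')\ge w+2$, where dist is the Hamming distance.

The repeaters are what keep the weights independent of $n$.

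Each wire $e$ has a variable $\xi_e\in[-1,1]$. Each gate has its own variables $t\in[-6w_0,6w_0]$ and $s_a\in[0,12w_0]$, for $a\in\mathcal A$. If the gate computes $g$, with input variables $\xi_1,\xi_2$ and output variable $\xi_{\rm out}$, put

$$\lambda_a:=u(a_1\xi_1+a_2\xi_2)-w\,g(a)\,\xi_{\rm out}.$$

Writing $h_e$ for the value of $h$ attached to leaf $e$, define

$$q:=-w_0\sum_{\text{leaves }e}h_e\xi_e+\sum_{\text{gates}}\Big[t+\sum_{a\in\mathcal A}(\lambda_a+s_a-t)^2\Big]. \tag{3}$$

**Lemma 4.** *Let $v_e\in\{\pm1\}$ be the correct value of wire $e$, and let $\delta\le10^{-3}/w_0$. Every $\delta$-stationary point of (3) satisfies $v_e\xi_e\ge1-\delta$ for all $e$.*

*Proof.* See Appendix A. ∎

We will arrange (3) in the following form. A *scalar program* has a finite set $\mathcal Z$ of sites, variables $\xi_1(z),\dots,\xi_m(z)\in[-1,1]$ at each site, matchings $\mathcal E_1,\dots,\mathcal E_\ell$ on $\mathcal Z$, and a real objective

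$$q=\sum_{j,z}f_j(z)\xi_j(z)+\sum_{l=1}^{\ell}\sum_{\{z,z'\}\in\mathcal E_l}\Big(\sum_j\big[\alpha_{lj}(z)\xi_j(z)+\alpha_{lj}(z')\xi_j(z')\big]\Big)^2. \tag{4}$$

### B. Matrix programs

A *matrix program* on a finite-dimensional Hilbert space $\mathcal H$, with $m$ variables and $\ell$ squares, minimizes

$$\sum_j\operatorname{Re}\operatorname{Tr}[F_j^\dagger X_j]+\frac12\sum_l\|\Lambda_l\|_2^2,\qquad\Lambda_l:=\operatorname{Re}\sum_jX_jc_{lj},$$

over contractions $X_1,\dots,X_m$. The operators $F_j$ and $c_{lj}$ are the data. The gradient in $X_j$ is $G_j=F_j+\sum_l\Lambda_lc_{lj}^\dagger$. A tuple of contractions is *$\delta$-stationary* if, for all $j$,

$$\big\|G_j+X_j|G_j|\big\|\le\delta,\qquad\big\|X_j^\dagger G_j+|G_j|\big\|\le\delta. \tag{5}$$

The program has *size at most $P$* if $m,\ell,\|F_j\|,\|c_{lj}\|\le P$. The dimension of $\mathcal H$ does not enter the size.

To simulate (4), we must make each matrix variable behave like a scalar at each site. Let $\mathcal H=\mathbb C^{\mathcal Z}\otimes\mathbb C^V$ for a finite set $V$, and define

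$$\Pi_z:=|z\rangle\langle z|\otimes I,\qquad\operatorname{tr}_zX:=\frac{\operatorname{Tr}[\Pi_zX]}{|V|},\qquad\widehat X:=\sum_z(\operatorname{Re}\operatorname{tr}_zX)\,\Pi_z.$$

For $\gamma\in(0,1]$, call Hermitian contractions $B_1,\dots,B_r$ a *$\gamma$-separating family* if they commute with every $\Pi_z$ and

$$\sum_k\|[X,B_k]\|_2^2\ge\gamma\|X-\widehat X\|_2^2\quad\text{for all Hermitian }X. \tag{6}$$

For $\mathcal Z=\{0,1\}^n$ and $|V|=1$, the $n$ single-qubit Pauli $Z$ operators are $1$-separating. Constant temperature requires a family of constant cardinality.

**Lemma 5.** *For $\mathcal Z=\{0,1\}^n$, there is a $\gamma$-separating family with $r=6$, $|V|=O(n^2)$, and $\gamma>0$ an absolute constant. Its members are 2-sparse, and their rows can be computed to any fixed precision in time polynomial in $n$.*

*Proof.* See Appendix B. ∎

A scalar program with a separating family has *size at most $P$* if $m,\ell,r,1/\gamma,|f_j(z)|,|\alpha_{lj}(z)|\le P$.

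In Lemmas 6–8 and their proofs, $P\ge2$, and $O(\cdot)$ bounds the operator norm up to a fixed power of $P$. A parameter is *small* if it is positive and at most $P^{-C}$, for a suitable absolute constant $C$. No estimate depends on $\dim\mathcal H$.

**Lemma 6.** *Given a scalar program with a separating family, of size at most $P$, and $\delta\in(0,1)$, there is a matrix program of size $\operatorname{poly}(P/\delta)$ with $m$ variables and $\ell+m(r+1)$ squares that has the following property. If $(X_j)_j$ is $\delta$-stationary for it, then $\xi_j(z):=\operatorname{Re}\operatorname{tr}_zX_j$ is $3\delta$-stationary for the scalar program.*

*Proof.* See Appendix C. ∎

### C. Block programs

Consider a direct sum of $J$ copies of $\mathcal H$, with inclusions $E_a$. Write $N_{ab}:=E_a^\dagger NE_b$, and let $\mathcal P$ delete the off-diagonal blocks. The *block program* of a Hermitian operator $H$ minimizes $\operatorname{Tr}[HN]$ subject to $N\ge0$ and $\mathcal P(N)=I$. Its size is at most $P$ if $J,\|H\|\le P$. A feasible $N$ is *$\delta$-stationary* if there is a block-diagonal Hermitian $A$ with

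$$S:=H+A\ge0,\qquad\|NS\|\le\delta. \tag{7}$$

Matrix programs and block programs simulate each other.

**Lemma 7.** *Given a matrix program of size at most $P$ and a small $\eta$, there is a block program of size $O(\eta^{-2})$, with blocks labeled $o,1,\dots,m,1',\dots,\ell'$, that has the following property. If $N$ is $\eta^4$-stationary for it, then $X_j:=N_{oj}$ is $O(\sqrt\eta)$-stationary for the matrix program, and $N^{1/2}(E_{l'}-E_o)=O(\eta)$ for every $l$.*

*Proof.* See Appendix D. ∎

**Lemma 8.** *Consider a block program of size at most $P$ with blocks $1,\dots,J$, two distinct blocks $a,b$, and a small $\kappa$. There is a matrix program of size $\operatorname{poly}(P/\kappa)$, with one variable and one square, on the space obtained by adding a block $0$, that has the following property. For every $\kappa^{20}$-stationary $X$, the block program has an $O(\kappa)$-stationary point $N$ such that, for every state $\omega$ on $\mathcal H$,*

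$$\begin{aligned}\operatorname{Tr}[\omega\operatorname{Re}N_{ab}]\ge0.999&\implies\operatorname{Tr}[\omega\operatorname{Im}X_{00}]\le0.11,\\ \operatorname{Tr}[\omega\operatorname{Re}N_{ab}]\le-0.999&\implies\operatorname{Tr}[\omega\operatorname{Im}X_{00}]\ge0.9.\end{aligned}$$

*Proof.* See Appendix E. ∎

### D. Three-outcome measurements

Applying Lemma 7 to the program of Lemma 8 leaves exactly three blocks. A block program with three blocks is a three-outcome measurement problem with cyclic symmetry. Let $\Omega$ denote the cyclic shift of the computational basis of $\mathbb C^3$.

**Proposition 9.** *There is an absolute constant $C$ with the following property. Consider a scalar program with a separating family, of size at most $P\ge2$, and a variable $\xi_{j_*}(z_*)$. Put $J:=1+m+\ell+m(r+1)$. The constructions above yield Hamiltonians $H_x=\Omega^xH_0\Omega^{-x}$ of norm at most $1/2$ on $\mathbb C^3\otimes\mathbb C^{J+1}\otimes\mathcal H$. For every $T\in(0,P^{-C}]$, the scalar program has a $(1/P)$-stationary point such that*

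$$\xi_{j_*}(z_*)\ge0.999\implies\operatorname{Tr}[M_0\rho]\ge\tfrac12,\qquad\xi_{j_*}(z_*)\le-0.999\implies\operatorname{Tr}[M_0\rho]\le\tfrac16,$$

*where $\rho:=|0\rangle\langle0|\otimes|0\rangle\langle0|\otimes\Pi_{z_*}/|V|$. This conclusion survives a Hermitian perturbation of $H_0$ of norm at most $P^{-C}$, with $H_1,H_2$ still defined by conjugation.*

*Proof.* See Appendix F. ∎

The matching upper bound uses a globally convergent modification of the gradient iteration in [1].

**Proposition 10.** *The softmin problem is in PSPACE whenever the entries of the Hamiltonians are computable in polynomial time, and $\log d$ and $1/T$ are polynomially bounded in the input length.*

*Proof.* See Appendix G. ∎

## IV. Conclusion

The normalizing operator in (1) can carry out an arbitrary polynomial-space computation, even for three sparse, bounded Hamiltonians at a fixed low temperature. In the query model, the exponent one of the trivial algorithm is optimal in the low-temperature limit. Efficient multiclass applications must therefore restrict the Hamiltonians, the input states, or the temperature, or else use a different measurement.

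These are worst-case results, and the constant $T_0$ produced by the proof is extremely small. It would be useful to know how far it can be raised. Our local Hamiltonians are not geometrically local, and we leave the complexity for lattice Hamiltonians open.

## Appendix A: Proof of Lemma 4

Fix a gate and put $\mu_a:=2(\lambda_a+s_a-t)$. Then

$$\partial_{s_a}q=\mu_a,\qquad\partial_tq=1-\sum_a\mu_a,\qquad|\lambda_a|\le3w_0.$$

If $\mu_a<0$, then $s_a<t-\lambda_a\le9w_0$, and (2) with $s_a'=12w_0$ gives $\mu_a\ge-\delta$. If $\mu_a>0$, then $s_a>t-\lambda_a$, and (2) with $s_a'=0$ gives $s_a\mu_a\le\delta$. Hence

$$\mu_a\ge-\delta\ \text{ always},\qquad\mu_a\le\delta\ \text{ whenever }t-\lambda_a\ge1. \tag{A1}$$

If $t\ge3w_0+1$, then (A1) gives $\partial_tq\ge1/2$. If $t\le-3w_0-1$, then every $\mu_a\ge2$, so $\partial_tq\le-1$. Both cases contradict (2) with $t'=0$. Thus $t'=t\pm1$ are allowed in (2), and together with (A1) this gives

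$$\Big|1-\sum_a\mu_a\Big|\le\delta,\qquad\sum_a|\mu_a|\le1+9\delta. \tag{A2}$$

These bounds hold at every gate, whatever the values of its wires.

Let $e$ be a wire produced with weight $w$. By (A2) and property 1, the gate reading $e$ contributes at most $(w-2)(1+9\delta)$ in absolute value to $\partial_{\xi_e}q$. Suppose that the leaf or gate producing $e$ contributes at least $w(1-7\delta)$ to $-v_e\partial_{\xi_e}q$. Then

$$-v_e\partial_{\xi_e}q\ge2-16w\delta\ge1.$$

Since $(\xi_e-v_e)\partial_{\xi_e}q=(1-v_e\xi_e)(-v_e\partial_{\xi_e}q)$, condition (2) gives $1-v_e\xi_e\le\delta$.

We verify the supposition by induction from the leaves. A leaf contributes $w_0|h_e|\ge w_0$. Now let $e$ be the output of a gate whose input wires satisfy the lemma, and let $a^*\in\mathcal A$ be their correct values. For $a\ne a^*$, property 2 gives

$$\lambda_{a^*}-\lambda_a\ge2(w+2)(1-\delta)-2w\ge3.$$

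Also $t\ge\lambda_{a^*}-\mu_{a^*}/2\ge\lambda_{a^*}-1$. By (A1), $|\mu_a|\le\delta$ for $a\ne a^*$, and then $\mu_{a^*}\ge1-4\delta$ by (A2). The contribution of the gate is therefore $wv_e\sum_a\mu_ag(a)\ge w(1-7\delta)$. ∎

## Appendix B: Proof of Lemma 5

All implied constants in this appendix are absolute. We use two classical results.

- **Expansion of $\mathrm{SL}_2(\mathbb F_p)$**, a consequence of Selberg's theorem [18, Section 4.4]. Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For every prime $p$ and unitary representation $\pi$ of $\mathrm{SL}_2(\mathbb F_p)$, every vector $Y$ is within $O\big(\sum_k\|\pi(g_k)Y-Y\|\big)$ of an invariant vector.
- **Weil's bound** [19, Theorem 5.38]. If $f\in\mathbb F_p[v]$ and $1\le\deg f<p$, then $\big|\sum_{v\in\mathbb F_p}e^{2\pi if(v)/p}\big|\le(\deg f-1)\sqrt p$.

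Choose a prime $p\in[16n^2,32n^2]$, and let $V=\mathbb F_p\cup\{\infty\}$. Let $U_1,U_2$ act trivially on $\mathbb C^{\mathcal Z}$ and permute $V$ by $v\mapsto v+1$ and $v\mapsto-1/v$. Let $U_3:=\sum_z|z\rangle\langle z|\otimes C_z$, where $C_z$ is diagonal with

$$C_z(\infty)=1,\qquad C_z(v)=\exp\Big[\frac{2\pi i}p\Big(v+\sum_{k=1}^nz_kv^{k+1}\Big)\Big].$$

By Weil's bound, the averages over $V$ of $C_z$, and of $C_z\overline{C_{z'}}$ for $z\ne z'$, have modulus at most $(n\sqrt p+1)/(p+1)\le1/2$. Our family consists of the real and imaginary parts of $U_1,U_2,U_3$. Only (6) needs proof.

Let $Y$ be the $(z,z')$ block of a Hermitian $X$. Let $\Delta$ be the sum of the Hilbert–Schmidt norms of the $(z,z')$ blocks of the three commutators $[X,U_k]$. The action of $\mathrm{SL}_2(\mathbb F_p)$ on $V$ is 2-transitive, so its commutant is spanned by $I$ and the all-ones matrix $\mathbf J$. Expansion, applied to the conjugation representation, gives scalars $\alpha,\beta$ with

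$$\Big\|Y-\frac{\alpha I}{\sqrt{|V|}}-\frac{\beta\mathbf J}{|V|}\Big\|_2=O(\Delta).$$

Since $\|C_zY-YC_{z'}\|_2\le\Delta$, it follows that

$$\Big\|\frac{\alpha(C_z-C_{z'})}{\sqrt{|V|}}+\frac{\beta(C_z\mathbf J-\mathbf JC_{z'})}{|V|}\Big\|_2=O(\Delta).$$

The off-diagonal entries of this matrix have total squared modulus

$$\frac{|\beta|^2}{|V|^2}\sum_{v\ne v'}|C_z(v)-C_{z'}(v')|^2\ge|\beta|^2\Big(2-\frac12-\frac4{|V|}\Big)\ge|\beta|^2.$$

Thus $\beta=O(\Delta)$. If $z\ne z'$, then $\|C_z-C_{z'}\|_2^2\ge|V|$, so also $\alpha=O(\Delta)$. Therefore each diagonal block is within $O(\Delta)$ of a scalar, and each off-diagonal block is within $O(\Delta)$ of zero. Squaring and summing over the blocks proves (6). ∎

## Appendix C: Proof of Lemma 6

Define

$$F_j:=\sum_zf_j(z)\Pi_z,\qquad c_{lj}:=2\sum_z\alpha_{lj}(z)\,|z\rangle\langle z'|\otimes I,$$

where the second sum runs over the sites matched in $\mathcal E_l$, and $z'$ is the partner of $z$. Let $G_j^0=O(1)$ be the gradient for these data. In terms of blocks indexed by sites,

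$$(\Lambda_l)_{zz'}=\sum_k\big[\alpha_{lk}(z)(X_k)_{zz}+\alpha_{lk}(z')(X_k)_{z'z'}^\dagger\big],\qquad(\Lambda_lc_{lj}^\dagger)_{zz}=2\alpha_{lj}(z)(\Lambda_l)_{zz'}.$$

Comparison with (4) shows that

$$\operatorname{Re}\operatorname{tr}_zG_j^0=\frac{\partial q}{\partial\xi_j(z)}. \tag{C1}$$

Put $B_0:=I$. For each $j$ and each $k\in\{0,\dots,r\}$, add a square involving only $X_j$, with coefficient $i\sqrt L\,B_k$. The weight $L$ is chosen below.

Regard the operators on $\mathcal H$ as a real Hilbert space with inner product $\operatorname{Re}\operatorname{Tr}[X^\dagger Y]$. Set $\mathcal L_kX:=\operatorname{Re}(iXB_k)$ and $\mathcal Q:=\sum_{k=0}^r\mathcal L_k^*\mathcal L_k$. The full gradient is $G_j=G_j^0+L\mathcal QX_j$. We have

$$\mathcal L_0X=-\operatorname{Im}X,\qquad\mathcal L_kX=\tfrac i2[\operatorname{Re}X,B_k]-\tfrac12\{\operatorname{Im}X,B_k\}.$$

Together with (6), this gives

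$$\|X-\widehat X\|_2^2\le\frac{9r}\gamma\sum_{k=0}^r\|\mathcal L_kX\|_2^2. \tag{C2}$$

Moreover, $\mathcal L_k\Pi_z=0$, so $\operatorname{Re}\operatorname{tr}_z\mathcal QX=0$.

Fix $j$ and $z$, drop the index $j$, and write $\xi:=\xi_j(z)$. Let $g$ denote (C1), which also equals $\operatorname{Re}\operatorname{tr}_zG$. Consider the local form

$$\langle X,Y\rangle_z:=\tfrac12\operatorname{Re}\operatorname{tr}_z(X^\dagger Y+YX^\dagger).$$

It is represented by the positive semidefinite map $Y\mapsto(\Pi_zY+Y\Pi_z)/(2|V|)$. This map commutes with each $\mathcal L_k$ and with the orthogonal projection $X\mapsto\widehat X$. Hence (C2) also holds for the local form. With $\theta^2:=\langle X-\widehat X,X-\widehat X\rangle_z$ and $\theta\ge0$, the Cauchy–Schwarz inequality yields

$$\langle X,G\rangle_z\ge\xi g-\|G^0\|\theta+\frac{L\gamma}{9r}\theta^2\ge\xi g-\frac{9r\|G^0\|^2}{4L\gamma}\ge\xi g-\delta,$$

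for a suitable $L=O(1/\delta)$.

On the other hand, (5) and the Cauchy–Schwarz inequality for the state $\operatorname{tr}_z$ give

$$\langle X,G\rangle_z\le-\tfrac12\operatorname{tr}_z\big(|G|+X|G|X^\dagger\big)+\delta\le-\big|\operatorname{tr}_z(X|G|)\big|+\delta\le-|g|+2\delta.$$

Therefore $\xi g+|g|\le3\delta$. ∎

## Appendix D: Proof of Lemma 7

Here and in Appendix E, we use standard facts about square roots [20, Chapters V and X]. The square root is operator monotone and satisfies $\|\sqrt Y-\sqrt{Y'}\|\le\|Y-Y'\|^{1/2}$. The maps $Y\mapsto Y^{\pm1/2}$ are Lipschitz in operator norm on $Y\ge I/2$.

Define

$$r_l:=E_{l'}-E_o-\eta\sum_jE_jc_{lj},\qquad H:=\sum_j\big(E_oF_jE_j^\dagger+E_jF_j^\dagger E_o^\dagger\big)+\eta^{-2}\sum_lr_lr_l^\dagger. \tag{D1}$$

Let $N,A,S$ satisfy (7) with $\delta=\eta^4$, and write $A_a$ for the diagonal blocks of $A$. Since $A=\mathcal P(NS)-\mathcal P(NH)$ and $N=O(1)$, we have $S=O(\eta^{-2})$. With $\Psi:=N^{1/2}$, it follows that

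$$\|\Psi S\|^2=\|SNS\|=O(\eta^2). \tag{D2}$$

The operators $\psi_a:=\Psi E_a$ are isometries, and so $X_j=\psi_o^\dagger\psi_j$ is a contraction.

Column $l'$ of (D2) gives

$$\Psi r_l=-\eta^2\psi_{l'}A_{l'}+O(\eta^3). \tag{D3}$$

Equivalently, $\psi_{l'}(I+\eta^2A_{l'})=\psi_o+\eta\sum_j\psi_jc_{lj}+O(\eta^3)$. Multiplying each side on the left by its adjoint, we obtain

$$(I+\eta^2A_{l'})^2=I+2\eta\Lambda_l+O(\eta^2).$$

Since $I+\eta^2A_{l'}=\eta^2S_{l'l'}\ge0$, taking square roots gives $\eta A_{l'}=\Lambda_l+O(\eta)$. Consequently $\psi_{l'}=\psi_o+O(\eta)$, which is the last claim of the lemma. By (D3), also $\eta^{-1}\Psi r_l=-\psi_o\Lambda_l+O(\eta)$.

Next, $HE_j=E_oF_j-\eta^{-1}\sum_lr_lc_{lj}^\dagger$. Column $j$ of (D2) therefore gives

$$\psi_oG_j+\psi_jA_j=O(\eta). \tag{D4}$$

Thus $A_j=O(1)$ and $A_j^2=|G_j|^2+O(\eta)$, so $|A_j|=|G_j|+O(\sqrt\eta)$.

To determine the sign of $A_j$, put $W:=E_j+\eta\sum_lE_{l'}c_{lj}^\dagger$. Then $E_o^\dagger W=0$ and $r_l^\dagger W=0$ for all $l$. Hence

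$$0\le W^\dagger SW=A_j+\eta^2\sum_lc_{lj}A_{l'}c_{lj}^\dagger=A_j+O(\eta).$$

It follows that $A_j=|A_j|+O(\eta)=|G_j|+O(\sqrt\eta)$. Multiplying (D4) on the left by $\psi_o^\dagger$ and by $\psi_j^\dagger$ gives the two conditions in (5). ∎

## Appendix E: Proof of Lemma 8

### 1. A norm inequality

For Hermitian $y$ and $\Sigma\ge0$,

$$\|y\Sigma\|^2\le\tfrac32\|y\|\,\|\Sigma\|\,\|\{y,\Sigma\}\|. \tag{E1}$$

Indeed, $y\Sigma$ has the same eigenvalues as $\Sigma^{1/2}y\Sigma^{1/2}$. They are real, so testing on eigenvectors of $y\Sigma$ gives $\|\Sigma^{1/2}y\Sigma^{1/2}\|\le\frac12\|\{y,\Sigma\}\|$. Now take norms in

$$\Sigma y^2\Sigma=\{y,\Sigma\}y\Sigma-y\Sigma^{1/2}(\Sigma^{1/2}y\Sigma^{1/2})\Sigma^{1/2}.$$

### 2. Construction

Extend $H$ by zero to the new block $0$. Set $\epsilon:=\kappa^4$, $L:=\epsilon^{-6}$, $f:=(E_a+E_b)/2$, and

$$\widetilde H:=H+10\kappa(fE_0^\dagger+E_0f^\dagger),\qquad D:=\sum_{j=0}^JjE_jE_j^\dagger,$$

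$$c:=(D^2+\epsilon^2I)^{1/2},\qquad\Phi:=\tfrac i2[D,\widetilde H]-\epsilon\kappa E_0E_0^\dagger.$$

The operator $\Phi$ is Hermitian and $O(1)$. The matrix program has the data

$$F_1:=(i\Phi-LD)c,\qquad c_{11}:=\sqrt L\,c. \tag{E2}$$

Let $X$ be $\epsilon^5$-stationary, and put

$$Z:=Xc,\qquad\Xi:=\operatorname{Re}Z-D,\qquad Y:=\operatorname{Im}Z,\qquad\Gamma:=L\Xi+i\Phi.$$

The gradient is $G=\Gamma c$. Define

$$S:=c^{-1}|G|c^{-1}\ge0,\qquad R:=c^2-Z^\dagger Z\ge0.$$

Since $\|c^{-1}\|=1/\epsilon$, the conditions (5) give $\Gamma+ZS=O(\epsilon^4)$ and $Z^\dagger\Gamma+c^2S=O(\epsilon^4)$. Thus

$$\Gamma+ZS=O(\epsilon^4),\qquad RS=O(\epsilon^4). \tag{E3}$$

We use two elementary bounds repeatedly. Every operator $B$ satisfies $B-\mathcal P(B)=O(\|[D,B]\|)$, and every $B\ge0$ satisfies $B\le(J+1)\mathcal P(B)$.

### 3. A maximum principle

We first show that $\Xi$ is small in operator norm. From $|G|^2\le\|\Gamma\|^2c^2$ we get $|G|\le\|\Gamma\|c$. Hence $\|S^{1/2}cS^{1/2}\|=\|c^{1/2}Sc^{1/2}\|\le\|\Gamma\|$, and so

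$$ScS\le\|\Gamma\|S. \tag{E4}$$

Let $v$ be a unit eigenvector of $L\Xi$ whose eigenvalue $\theta$ has largest modulus. Then $\|\Gamma\|\le|\theta|+O(1)$. Put $u:=Z^\dagger v=O(1)$. The adjoint of the first relation in (E3) gives $Su=-\theta v+O(1)$. Therefore

$$\langle u,ScSu\rangle=\theta^2\langle v,cv\rangle+O(|\theta|+1),$$

$$\langle u,Su\rangle=-\theta\langle v,Dv\rangle-\theta^2/L+O(1)\le|\theta|\langle v,Dv\rangle+O(1).$$

By (E4), $\theta^2\langle v,(c-D)v\rangle=O(|\theta|+1)$. Since $c-D\ge\epsilon^2I/(2J+1)$, we conclude that $\theta=O(\epsilon^{-2})$. Thus $\Xi=O(\epsilon^4)$.

### 4. Bounding the multiplier

Substituting $Z=D+iY+O(\epsilon^4)$ into the definition of $R$ gives

$$R+Y^2=\epsilon^2I-i[D,Y]+O(\epsilon^4). \tag{E5}$$

The map $\mathcal P$ annihilates the commutator. As $R$ and $Y^2$ are positive, both are $O(\epsilon^2)$. Then (E5) gives $[D,Y]=O(\epsilon^2)$. With $Q:=R/\epsilon^2\ge0$ and $y:=\mathcal P(Y)/\epsilon$, we obtain

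$$Q,y=O(1),\qquad Y=\epsilon y+O(\epsilon^2),\qquad\mathcal P(Q)+y^2=I+O(\epsilon),\qquad QS=O(\epsilon^2). \tag{E6}$$

Put $\nu:=1+\|S\|$ and $\Sigma:=\mathcal P(S)$. Subtracting from the first relation in (E3) its adjoint gives

$$[D,S-\widetilde H]+i\epsilon\{y,S\}=2i\epsilon\kappa E_0E_0^\dagger+O(\epsilon^2\nu).$$

Its off-diagonal and diagonal parts yield

$$S-\widetilde H=\mathcal P(S-\widetilde H)+O(\epsilon\nu),\qquad\{y,\Sigma\}=2\kappa E_0E_0^\dagger+O(\epsilon\nu). \tag{E7}$$

In particular, $S-\Sigma=O(1+\epsilon\nu)$, so

$$\mathcal P(Q)\Sigma=\mathcal P(QS)-\mathcal P\big(Q(S-\Sigma)\big)=O(1+\epsilon\nu).$$

By (E1) and (E7), $y\Sigma=O(\sqrt\nu+\sqrt\epsilon\,\nu)$. Multiplying the third relation in (E6) on the right by $\Sigma$ now gives $\Sigma=O(\sqrt\nu+\sqrt\epsilon\,\nu)$. Since $\nu\le1+(J+1)\|\Sigma\|$ and $\epsilon$ is small, it follows that $\nu=O(1)$. Both errors in (E7) are therefore $O(\epsilon)$.

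### 5. Extracting a stationary point

Let a prime denote compression to the blocks $1,\dots,J$. By (E1) and (E7), $y'\Sigma'=O(\sqrt\epsilon)$. Hence

$$\|y'S'\|^2\le\|S'\|\,\|y'S'y'\|\le J\|S'\|\,\|y'\Sigma'y'\|=O(\kappa^2).$$

By (E7), the blocks $S_{0j}$ with $j\ge1$ are $O(\kappa)$, so (E6) gives $Q'S'=O(\kappa)$. Thus $\bar N:=Q'+y'^2\ge0$ satisfies $\bar NS'=O(\kappa)$ and $\mathcal P(\bar N)=I+O(\epsilon)$. Define the feasible point

$$N:=\mathcal P(\bar N)^{-1/2}\,\bar N\,\mathcal P(\bar N)^{-1/2}=\bar N+O(\epsilon).$$

By (E7), $H+\mathcal P(S'-H)=S'+O(\epsilon)$. Adding an $O(\epsilon)$ multiple of $I$ makes this operator positive. Hence $N$ is $O(\kappa)$-stationary. Note also that $N_{ab}=Q_{ab}+O(\epsilon)$.

### 6. Reading the output

Put $W:=f^\dagger Qf\ge0$. Since $2\operatorname{Re}Q_{ab}\le Q_{aa}+Q_{bb}\le(2+O(\epsilon))I$,

$$\operatorname{Re}N_{ab}-O(\epsilon)I\le W\le\tfrac12(I+\operatorname{Re}N_{ab})+O(\epsilon)I. \tag{E8}$$

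Write $y_0$ and $\Sigma_0$ for the $(0,0)$ blocks of $y$ and $\Sigma$. Because $c$ equals $\epsilon I$ on block $0$, we have $y_0=\operatorname{Im}X_{00}$.

By (E6), $Q^{1/2}S=O(\epsilon)$. By (E7), $SE_0=E_0\Sigma_0+10\kappa f+O(\epsilon)$. Together these give

$$\Sigma_0Q_{00}\Sigma_0=100\kappa^2W+O(\epsilon). \tag{E9}$$

We also have $\{y_0,\Sigma_0\}=2\kappa I+O(\epsilon)\ge\kappa I$ and $\|y_0\|\le2$. Testing on eigenvectors of $\Sigma_0$ shows that $\Sigma_0\ge\kappa I/4$. The Hermitian operator $y_0-\kappa\Sigma_0^{-1}$ has anticommutator $O(\epsilon)$ with $\Sigma_0$. Testing on its eigenvectors shows that

$$y_0=\kappa\Sigma_0^{-1}+O(\kappa^3).$$

Thus $\Sigma_0y_0^2\Sigma_0=\kappa^2I+O(\kappa^4)$. Adding (E9) and using (E6), we get $\Sigma_0^2=\kappa^2(I+100W)+O(\kappa^4)$. Therefore

$$\operatorname{Im}X_{00}=(I+100W)^{-1/2}+O(\kappa^2).$$

For $t\in[0,1]$, convexity gives $1-50t\le(1+100t)^{-1/2}\le1.1-t$. The spectrum of $W$ lies in $[0,1+O(\epsilon)]$. By (E8), $\operatorname{Tr}[\omega\operatorname{Im}X_{00}]$ is thus at most $0.101+O(\kappa^2)$ in the first case of the lemma and at least $0.975-O(\kappa^2)$ in the second. ∎

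## Appendix F: Proof of Proposition 9

Apply the following constructions in order.

1. Lemma 6, with $\delta=1/(3P)$.
2. Lemma 7, with $\eta_1$ so small that its conclusion is $\delta$-stationarity. This produces $J$ blocks.
3. Lemma 8, with $a,b$ the blocks previously labeled $o,j_*$, and with $\kappa$ so small that its conclusion is $\eta_1^4$-stationarity.
4. Lemma 7 again, with $\eta_2$ so small that its conclusion is $\kappa^{20}$-stationarity and the error in (F1) below is at most $10^{-3}$.

Each inverse parameter and each size is polynomial in the preceding ones, and hence in $P$. We obtain a block program $H$ with three blocks $o,1,1'$. Choose a fixed power $\beta$ of $P$ with $\beta\ge2\|H\|$.

Identify the three block labels with orthonormal eigenvectors of $\Omega$. Each has overlap of modulus $1/\sqrt3$ with the computational basis vector $|0\rangle$, so their phases can be chosen such that

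$$|0\rangle\otimes I=(E_o+iE_1+E_{1'})/\sqrt3.$$

Set $H_0:=H/\beta$ and $H_x:=\Omega^xH_0\Omega^{-x}$.

By uniqueness, the operator $A$ in (1) commutes with $\Omega$. It is therefore block diagonal, and $M_x=\Omega^xM_0\Omega^{-x}$. Thus $N:=3M_0$ satisfies $\mathcal P(N)=\sum_xM_x=I$. Moreover,

$$H_0+A=-T\ln M_0\ge0,\qquad\|N(H_0+A)\|\le3T/e\le2T.$$

Hence $N$ is $2\beta T$-stationary for $H$. If $H_0$ is first perturbed by at most $\zeta$, then replacing $A$ by $A+\zeta I$ shows that the resulting $N$ is $\beta(2T+6\zeta)$-stationary for $H$. This is at most $\eta_2^4$ when $T,\zeta\le P^{-C}$ and $C$ is large enough.

With $X:=N_{o1}$, the last claim of Lemma 7 gives

$$(\langle0|\otimes I)M_0(|0\rangle\otimes I)=\tfrac19(2E_o+iE_1)^\dagger N(2E_o+iE_1)+O(\eta_2)=\tfrac19(5I-4\operatorname{Im}X)+O(\eta_2). \tag{F1}$$

Running through the four lemmas in reverse produces a $(1/P)$-stationary point $\xi$ of the scalar program. For $\omega=\Pi_{z_*}/|V|$, the quantity $\operatorname{Tr}[\omega\operatorname{Re}N_{ab}]$ in Lemma 8 is exactly $\xi_{j_*}(z_*)$. In the two cases, (F1) gives, respectively,

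$$\operatorname{Tr}[M_0\rho]\ge\frac{5-0.44}9-10^{-3}>\frac12,\qquad\operatorname{Tr}[M_0\rho]\le\frac{5-3.6}9+10^{-3}<\frac16.\qquad∎$$

## Appendix G: Proof of Proposition 10

Rescale so that the temperature is one and $\|H_x\|\le\beta$, with $\beta$ polynomially bounded. From $A=-\sum_x(H_x+\ln M_x)M_x$ we obtain $\|A\|\le R:=3(\beta+1)$.

Let $\phi(t):=e^t$ for $t\le0$ and $\phi(t):=1+t$ for $t\ge0$. Define

$$g(A'):=I-\sum_x\phi(-H_x-A'),$$

so that $g(A)=0$. The divided differences of $\phi$ lie in $[0,1]$. For $\lambda\le0$ and $\lambda'\ge-2R$ with $\lambda'\ne\lambda$, they also satisfy

$$\frac{\phi(\lambda)-\phi(\lambda')}{\lambda-\lambda'}\ge\frac{e^\lambda}{1+2R}. \tag{G1}$$

For $\lambda'>\lambda$ this follows from convexity. For $\lambda'<\lambda$ it follows from $(1-e^{-t})/t\ge1/(1+t)$, with $t=\lambda-\lambda'\le2R$.

Let $A'$ be Hermitian with $\|A'\|\le R+1$, and put $\Delta:=A'-A$. Consider a matrix element of $\phi(-H_x-A)-\phi(-H_x-A')$ between an eigenvector of $-H_x-A=\ln M_x$ and an eigenvector of $-H_x-A'$. It equals the same matrix element of $\Delta$ times the corresponding divided difference. Summing over $x$ and using (G1),

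$$\|g(A')\|_2\le3\|\Delta\|_2,\qquad\operatorname{Tr}[g(A')\Delta]\ge\frac{\sum_x\operatorname{Tr}[M_x\Delta^2]}{1+2R}=\frac{\|\Delta\|_2^2}{1+2R}.$$

Replace $A'$ by $A'-g(A')/(9(1+2R))$, and then clip its eigenvalues to $[-R,R]$. Clipping is the Hilbert–Schmidt projection onto a convex set containing $A$. Each such step therefore multiplies $\|\Delta\|_2^2$ by at most $1-1/(9(1+2R)^2)$.

Starting from zero, $O(R^2\log(dR))$ steps give $\|\Delta\|_2\le1/100$. This remains true if each step incurs a Hilbert–Schmidt error that is a sufficiently small multiple of $R^{-2}$. The operator $\phi(-H_0-A')$ is then within $1/100$ of $M_0$, which decides the instance.

To reach this accuracy, $\phi$ and the clipping function can be replaced by Bernstein polynomials of degree $\operatorname{poly}(d,R)$, with entries rounded after each step. Iterated sums and products of matrices are in uniform NC [8]. The whole iteration is therefore computed by polynomial-space uniform circuits of polynomial depth. Such circuits can be evaluated in polynomial space [21]. ∎

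## Appendix H: Proofs of Theorems 1–3

Membership in PSPACE follows from Proposition 10. For hardness, we use the PSPACE-completeness of quantified 3-CNF formulas [22]. Such a formula has the form in Section III A, with each $g_k$ equal to max or min and

$$h(z)=1-2\cdot\#\{\text{clauses violated by }z\}. \tag{H1}$$

We also use that (1) respects a common direct-sum decomposition of the Hamiltonians, by uniqueness of $A$.

### 1. The sparse construction

Suppose that $|h|=1$. Number the gates of the tree with repeaters by $1,\dots,2^{n'}-1$, so that gate $z\ge2$ feeds gate $\lfloor z/2\rfloor$. Use these numbers, together with $0$, as the sites. A gate's site stores its two input variables, its variable $t$, and its variables $s_a$. Site $0$ stores the output of the root, which we take as $\xi_{j_*}(z_*)$. Thus $m=7$.

Each square in (3) involves only the sites $z$ and $\lfloor z/2\rfloor$. These pairs split into four matchings, according to the parity of $z$ and the parity of its depth. Each gate has at most four squares, so $\ell=16$ matchings suffice. Rescaling the variables to $[-1,1]$ and expanding the constant terms puts (3) in the form (4), up to an additive constant, with coefficients $O(K^2)$.

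Use the family of Lemma 5 for $\mathcal Z=\{0,1\}^{n'}$, and take $P=O(K^2)$ large enough that also $P\ge10^3w_0$. Lemma 4 and Proposition 9 then give an absolute constant $C$ such that, for $T\le(2K)^{-C}$,

$$\operatorname{Tr}[M_0\rho]\ge\tfrac12\ \text{ if the formula has value }1,\qquad\operatorname{Tr}[M_0\rho]\le\tfrac16\ \text{ otherwise}. \tag{H2}$$

Here $J=73$, so the dimension is $O(n^22^{n(1+1/K)})$. The state $\rho$ is a uniform mixture of $O(n^2)$ known basis states.

By (D1) and (E2), $H_0$ is a matrix of constant size whose entries are operators on $\mathcal H$. Each entry is a linear combination of $I$, the operators $F_j$ and $c_{lj}$ of Appendix C (including the added squares), their adjoints, and the products $c_{lj}c_{lk}^\dagger$. Hence every $H_x$ is $s$-sparse for an absolute constant $s$. The function $h$ enters only through the diagonal operators $F_j$, so each row depends on at most two values of $h$.

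### 2. Proof of Theorem 1

Take $K=1$ and replace (H1) by its sign. Then $P$ is an absolute constant, and (H2) holds for $T\le T_0:=2^{-C}$.

Round the entries of $H_0$ to a sufficiently large constant number of bits, preserving Hermiticity and the sparsity pattern. Since the sparsity is constant, this perturbation is permitted by Proposition 9, and the norm remains at most one. The rows are computable in polynomial time, so the required circuits can be produced in polynomial time. ∎

### 3. Proof of Theorem 2

Let $h:\{0,1\}^n\to\{\pm1\}$ be an oracle, and take $g_k(a)=a_1a_2$ for all $k$. The formula computes the parity of $2^n$ bits, whose bounded-error quantum query complexity is $\Omega(2^n)$ [23].

A query to a Hamiltonian can be simulated with $O(1)$ queries to $h$. By (H2), an implementation with error $1/7$ leaves a gap of at least $1/3-2/7>0$ between the two parities. A constant number of runs on $\rho$ therefore determines the parity, and the implementation must make $\Omega(2^n)$ queries.

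Given $d$, choose the largest $n$ whose instances fit in dimension $d$, and pad the Hamiltonians with a zero block. The dimension bound above gives $2^n=\Omega\big((d/\log^2d)^{K/(K+1)}\big)$. ∎

### 4. Proof of Theorem 3

Take $K=n$, so that there are no repeaters, and use (H1). Let $\mathcal Z=\{0,1\}^n$ and $|V|=1$, with the Pauli $Z$ operators as the separating family.

Store a leaf variable $\xi^{(0)}(z)$ at each site. For each level $k$ and each $z$ with $z_k=0$, include in the objective a level-$k$ gate with inputs $\xi^{(k-1)}(z)$ and $\xi^{(k-1)}(z\oplus e_k)$ and output $\xi^{(k)}(z)$. Its variables $t$ and $s_a$ are stored at $z$. The gates with $z_1=\dots=z_k=0$ form the desired tree, and the other gates share no variables with it. Lemma 4 and Proposition 9 therefore apply to the output $\xi^{(n)}(0)$, with $P=\operatorname{poly}(n)$.

The matching for level $k$ flips bit $k$, and its coefficients depend only on that bit. Hence the coefficients of any one square in Appendix C act on a single common qubit. Each $F_j$ is a sum of one-qubit operators and a multiple of the 3-local operator (H1). By (D1) and (E2),

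$$H_x=\sum_{a,b}|a\rangle\langle b|\otimes h_{ab}^x,$$

where $a,b$ range over polynomially many values and each $h_{ab}^x$ is 3-local. Round the coefficients of $H_0$ to inverse-polynomial accuracy, as Proposition 9 permits.

Introduce one qubit for each value of $a$, and replace $|a\rangle\langle b|$ by $\sigma_a^+\sigma_b^-$, where $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. The resulting Hamiltonians are 5-local. They preserve the Hamming weight of the new qubits and agree with $H_x$ on the weight-one subspace. The measurement on that subspace is therefore unchanged, and $\rho$ becomes a computational basis state.

Finally, divide the Hamiltonians and the temperature by a common polynomial bound on the norms. This leaves (1) unchanged and keeps $1/T$ polynomial. ∎
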